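\documentclass[10pt]{article}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=3.5cm,right=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B^d}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{$q$-ary Compressive Sensing by a Midpoint Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and complete proof of the recovery theorem of Mroueh and
Rosasco for $q$-ary compressive sensing. Evaluating the decoder's objective at
the midpoint of the signal and a competitor removes the quantized measurements
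from the problem. What remains is a single Lipschitz function of a Gaussian
matrix, which is controlled by the Sudakov--Fernique inequality and Gaussian
concentration. The constants are explicit, and the argument extends to noisy
measurements and to the simultaneous recovery of all signals.
\end{abstract}

\section{Introduction}

A structured signal can be estimated from few measurements even when each of
them is very coarsely quantized. In $1$-bit compressive sensing (CS) \cite{BB},
only the signs of random linear measurements are kept. Plan and Vershynin
\cite{PV} showed that a unit vector in a set $K\subset\R^d$ is recovered, up to
squared error $\delta$, from $O(\delta^{-2}w(K)^2)$ such signs by maximizing a
linear function. Here
\[
w(K)=\E\sup_{u\in K-K}\scal{g}{u}=2\E\sup_{u\in K}\scal{g}{u},
\qquad g\sim\mathcal N(0,I_d),
\]
is the Gaussian mean width. Mroueh and Rosasco \cite{MR} replaced signs by
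labels taking $q$ values. Their main theorem says that the error bound then
improves by a factor $\sqrt{\log q}$.

The obstacle in proving such results is that the labels depend on the sensing
matrices, and do so discontinuously. The proof outlined in \cite{MR} follows
\cite{PV}. One computes the expected objective and bounds the uniform deviation
from it, which in \cite{PV} is done by symmetrizing both its mean and its tail
until Gaussian concentration applies. The factor $\sqrt{\log q}$ then comes
from the inequalities of Slepian and Sudakov. Another route, used for scalar
measurements in \cite{PVY}, splits the sensing vectors along the signal and its
orthogonal complement, and conditions on the first component. Both routes
study the distribution of a sum that involves the labels.

In this paper we eliminate the labels by a deterministic inequality, before any
expectation is taken. No expected objective, symmetrization or conditioning is
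needed. The only tools are Gaussian comparison and Gaussian concentration, both
of which the outline in \cite{MR} also requires.

The use of a midpoint is borrowed from the ``curvature argument'' of Plan and
Vershynin \cite[Section 3]{PVtess}, see also Foucart \cite{F}. That argument
treats two vectors with \emph{identical} signs, and relies on a two-sided
embedding into $\ell_1$. Our observation is that midpoints also control the
linear decoder, whose output need not reproduce the labels, and that for this
purpose a one-sided comparison is enough, for every $q$.

\section{$q$-ary Compressive Sensing via Midpoints}

Section~\ref{model} recalls the model. The guarantees are stated in
Section~\ref{clean} (without noise) and Section~\ref{noisy} (with noise). The
whole proof of the main theorem is in Section~\ref{proof}, and the noisy bounds
are deduced in Section~\ref{noisyproof}.

\subsection{Sensing and Recovery}\label{model}

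Throughout, $q\ge2$, logarithms are natural, $\nor{\cdot}$ is the Euclidean
norm and $\B$ is the unit ball of $\R^d$. A Gaussian vector or matrix is
\emph{standard} if its entries are independent $\mathcal N(0,1)$ variables. The
letters $g,h$ denote standard Gaussian vectors of the appropriate dimension.

\begin{definition}[Simplex Code \cite{MPRS}]
The simplex code consists of unit vectors $s_0,\dots,s_{q-1}\in\R^{q-1}$ with
$\scal{s_i}{s_j}=-1/(q-1)$ whenever $i\ne j$.
\end{definition}

\begin{definition}[$q$-ary Sensing and Decoding \cite{MR}]
Take independent standard Gaussian matrices
$W_1,\dots,W_m\in\R^{(q-1)\times d}$. The labels of a unit vector $x\in K$ are
\[
y_i\in\argmax_{0\le j<q}\scal{s_j}{W_ix},\qquad i=1,\dots,m,
\]
with ties broken arbitrarily, and the decoder returns
\begin{equation}\label{decoder}
\hat x_m\in\argmax_{u\in K\cap\B}\ \frac1m\sum_{i=1}^m\scal{s_{y_i}}{W_iu}.
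\end{equation}
\end{definition}

\begin{remark}[Normalization]
The labels do not change when $x$ is multiplied by a positive number, so only
its direction can be recovered. The necessary assumption $\nor x=1$ is explicit
in \cite{PV} and tacit in \cite{MR}.
\end{remark}

\begin{remark}[General Signal Sets]
We do not assume that $K$ is convex or closed. Our bounds hold for every point
of $K\cap\B$ at which the objective in \eqref{decoder} is at least its value at
$x$, and in particular for every maximizer.
\end{remark}

\subsection{Recovery Guarantees: Noiseless Case}\label{clean}

We prove Theorem 1 of \cite{MR} in the following form.

\begin{theorem}\label{main}
Let $C=64$ and $c=2^{-13}$. Fix $K\subset\R^d$, a unit vector $x\in K$ and
$\delta>0$. If $m\ge C\delta^{-2}w(K)^2$, then
\[
\nor{\hat x_m-x}^2\le\frac{\delta}{\sqrt{\log q}}
\]
with probability at least $1-\exp(-c\delta^2m)$.
\end{theorem}

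Three comments are in order. First, the constants do not depend on $q$, the
range of $\delta$ is unrestricted, and the factor $8$ that multiplies the
exponential in \cite{MR} is not needed. Second, the proof shows that for all
$m\ge1$ and $t>0$,
\begin{equation}\label{tail}
\nor{\hat x_m-x}^2\le\frac{4w(K)+32t}{\sqrt{m\log q}}
\qquad\text{with probability at least }1-e^{-t^2/2},
\end{equation}
which is the tradeoff between $m$ and $q$ discussed in \cite{MR}. Third, with a
larger $C$, one draw of the matrices serves all unit vectors of $K$ at once,
see Remark~\ref{uniform}.

\subsection{Recovery Guarantees: Noisy Case}\label{noisy}

The argument also covers the two noise models of \cite{MR}. We keep the decoder
\eqref{decoder} and the hypotheses of Theorem~\ref{main}. The noise is
independent across measurements and independent of the matrices.

\medskip
\noindent{\bf Noise before quantization.}
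Let $y_i$ maximize $\scal{s_j}{W_ix}+\sigma g_{ij}$ over $j$, where $\sigma\ge0$
and the $g_{ij}$ are independent $\mathcal N(0,1)$ variables. With probability
at least $1-2e^{-c\delta^2m}$,
\begin{equation}\label{noise1}
\nor{\hat x_m-x}^2\le\frac{(1+\sigma)\,\delta}{\sqrt{\log q}}.
\end{equation}

\noindent{\bf Inexact maximum.}
Let each label be kept with probability $p>0$, and otherwise replaced by a
uniformly random one. With probability at least
$1-2e^{-c\delta^2m}-e^{-pm/8}$,
\begin{equation}\label{noise2}
\nor{\hat x_m-x}^2\le\frac{3\,\delta}{p\sqrt{\log q}}.
\end{equation}

Since $1+\sigma\le\sqrt{2(1+\sigma^2)}$ and $p\ge2p-1$, a change of constants
gives the two bounds announced in \cite{MR}, the second for $\delta\le1$. In
the second model the failure probability must contain a term that does not
depend on $\delta$, because for every $q$ all labels are replaced with
probability $(1-p)^m$.

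\subsection{Proof of the Main Theorem}\label{proof}

We use two textbook facts.

\begin{itemize}
\item \emph{Sudakov--Fernique inequality} \cite[Theorem 7.2.11]{V}. If two
centered Gaussian processes satisfy $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all
indices $a,b$, then $\E\sup_aX_a\le\E\sup_aY_a$. (Our processes are continuous
on bounded subsets of Euclidean spaces, so the suprema are measurable.)
\item \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM}. If $f$ is
$L$-Lipschitz for the Euclidean norm and $L,t>0$, then $f(g)<\E f(g)+Lt$ with
probability at least $1-e^{-t^2/2}$.
\end{itemize}

Stack $W_1,\dots,W_m$ into one standard Gaussian matrix $G$. Let $Z$ be the set
of the $q^m$ unit vectors $m^{-1/2}(s_{j_1},\dots,s_{j_m})$, and let $z_y\in Z$
be the one given by the labels. Put
\[
N(\xi)=\max_{z\in Z}\scal z\xi,\qquad \ell=\E N(h).
\]
The function $N$ is $1$-Lipschitz. In this notation, the sensing rule says that
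$\scal{z_y}{Gx}=N(Gx)$, and the decoder maximizes $\scal{z_y}{Gu}$. The
following proposition shows that points far from $x$ have a low score.

\begin{proposition}\label{far}
Let $\varepsilon,t>0$. With probability at least $1-e^{-t^2/2}$, every
$u\in K\cap\B$ with $\nor{u-x}^2>\varepsilon$ satisfies
\[
\scal{z_y}{G(u-x)}<\frac{w(K)}2+4t-\frac{\varepsilon\ell}4 .
\]
\end{proposition}

\begin{proof}
Let $T$ be the set of sums $x+u$ (doubled midpoints) over all such $u$. We may
assume that $T$ is not empty, so that $\varepsilon<4$. By the parallelogram law,
$\nor{x+u}^2\le4-\varepsilon$, hence $T$ lies in the centered ball of radius
$r=2-\varepsilon/4$. For each such $u$,
\begin{equation}\label{key}
\scal{z_y}{G(u-x)}=\scal{z_y}{G(x+u)}-2N(Gx)
\le\sup_{v\in T}N(Gv)-2N(Gx)=:f(G).
\end{equation}
The function $f$ does not involve the labels. It is $4$-Lipschitz for the
Frobenius norm, because $G\mapsto N(Gv)$ is $\nor v$-Lipschitz.

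To bound its mean, compare the processes $X_{z,v}=\scal z{Gv}$ and
$Y_{z,v}=\scal gv+r\scal hz$ on $Z\times T$, with $g,h$ independent. Since the
elements of $Z$ are unit vectors,
\begin{align*}
\E(X_{z,v}-X_{z',v'})^2
&=\nor v^2+\nor{v'}^2-2\scal z{z'}\scal v{v'}\\
&=\nor{v-v'}^2+\scal v{v'}\nor{z-z'}^2\\
&\le\nor{v-v'}^2+r^2\nor{z-z'}^2=\E(Y_{z,v}-Y_{z',v'})^2 .
\end{align*}
As $T\subset x+K$, Sudakov--Fernique gives $\E\sup_{v\in T}N(Gv)\le w(K)/2+r\ell$.
The vector $Gx$ is standard Gaussian, so $\E N(Gx)=\ell$. Therefore
$\E f(G)\le w(K)/2-\varepsilon\ell/4$, and Gaussian concentration applied to
$f$ finishes the proof.
\end{proof}

The same comparison inequality gives the size of $\ell$.

\begin{lemma}\label{cube}
We have $\ell\ge\frac12\sqrt{m\log q}$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\log_2q\rfloor$. List all vertices of the cube
$\{\pm1/\sqrt{2k}\}^k$, with repetitions if necessary, as $a_0,\dots,a_{q-1}$.
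For $i\ne j$ we have $\nor{a_i-a_j}^2\le2\le\nor{s_i-s_j}^2$. By
Sudakov--Fernique,
\[
\frac{\ell}{\sqrt m}=\E\max_j\scal{s_j}h\ \ge\ \E\max_j\scal{a_j}g
=\frac{k\sqrt{2/\pi}}{\sqrt{2k}}=\sqrt{\frac k\pi}.
\]
Finally, $q\le2^{k+1}-1\le3^k$ and $\pi\log3<4$, so $k/\pi\ge\frac14\log q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\varepsilon=(2w(K)+16t)/\ell$, which makes the right-hand side in
Proposition~\ref{far} zero. Since $\scal{z_y}{G(\hat x_m-x)}\ge0$, the event of
the proposition forces $\nor{\hat x_m-x}^2\le\varepsilon$. By
Lemma~\ref{cube}, this proves \eqref{tail}. Now set $t=\delta\sqrt m/64$ and
use $w(K)\le\delta\sqrt m/8$.
\end{proof}

\begin{remark}[Origin of the Two Comparisons]
The pair of processes $X,Y$ is the classical one behind Chevet's inequality
\cite{Ch,Go}. Lemma~\ref{cube} is an explicit case of Sudakov minoration, and
we regard its proof by a cube as folklore. The contribution here is the
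reduction \eqref{key}, after which these computations suffice.
\end{remark}

\begin{remark}[Uniform Recovery]\label{uniform}
With $C=1024$, Theorem~\ref{main} holds simultaneously for all $x$ in the set
$A$ of unit vectors of $K$. This needs one more tool, Gordon's inequality
\cite{Go}: for nonempty sets $A,Z$ of unit vectors,
\[
\E\inf_{x\in A}\sup_{z\in Z}\scal z{Gx}
\ \ge\ \E\sup_{z\in Z}\scal hz-\E\sup_{x\in A}\scal gx .
\]
In the proof of Proposition~\ref{far}, let $x$ range over $A$ in the definition
of $T$, and replace $N(Gx)$ by $\inf_{x\in A}N(Gx)$ in the definition of $f$.
Then \eqref{key} holds for all $x\in A$, and $f$ is still $4$-Lipschitz. Since
$T\subset K+K$,
\[
\E f(G)\le w(K)+r\ell-2\bigl(\ell-w(K)/2\bigr)=2w(K)-\varepsilon\ell/4 .
\]
The rest of the proof applies with $4w(K)$ in place of $w(K)$.
\end{remark}

\subsection{Proofs in the Noisy Case}\label{noisyproof}

Both models amount to adding a Gaussian linear term to a noiseless objective.
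Suppose first that $y$ is noiseless and that $\hat x$ maximizes
$\scal{z_y}{Gu}+\tau\scal gu$ over $K\cap\B$, with $\tau\ge0$. The function
$g\mapsto\sup_{u\in K\cap\B}\scal g{u-x}$ is $2$-Lipschitz with mean at most
$w(K)/2$. Hence it is below $w(K)/2+2t$ with probability at least
$1-e^{-t^2/2}$. Combine this with Proposition~\ref{far} for
$\varepsilon=(1+\tau)(2w(K)+16t)/\ell$. When both events occur, every
$u\in K\cap\B$ with $\nor{u-x}^2>\varepsilon$ scores less than $x$. Thus
\begin{equation}\label{perturbed}
\nor{\hat x-x}^2\le(1+\tau)\,\frac{4w(K)+32t}{\sqrt{m\log q}}
\qquad\text{with probability at least }1-2e^{-t^2/2}.
\end{equation}
Below we take $t=\delta\sqrt m/64$, so that $4w(K)+32t\le\delta\sqrt m$.

\begin{proof}[Proof of \eqref{noise1}]
Let $\tau=\sigma\sqrt{(q-1)/q}$ and $\rho=\sqrt{1+\tau^2}$, and let $G'$, with
blocks $W_i'$, be an independent copy of $G$. In each of the centered Gaussian
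vectors $(\sigma g_{ij})_j$ and $(\tau\scal{s_j}{W_i'x})_j$, the difference of
two distinct coordinates has variance $2\sigma^2$. These variances determine
the joint law of the differences, and the labels depend on the noise only
through the differences. We may therefore assume that $y$ is the noiseless
label vector for $G_1=(G+\tau G')/\rho$.

The matrices $G_1$ and $G_2=(\tau G-G')/\rho$ are independent and standard, and
$\rho G=G_1+\tau G_2$. So the decoder maximizes
$\scal{z_y}{G_1u}+\tau\scal gu$, where $g=G_2^\top z_y$ is standard Gaussian.
Apply \eqref{perturbed} and use $\tau\le\sigma$.
\end{proof}

\begin{proof}[Proof of \eqref{noise2}]
Condition on which labels are replaced and on their replacements, and let $n$
be the number of labels kept. By Chernoff's bound, $n\ge pm/2$ except with
probability at most $e^{-pm/8}$. The sum of the vectors $W_i^\top s_{y_i}$ over
the replaced labels has the law of $\sqrt{m-n}\,g$. Hence \eqref{perturbed}
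applies with $n$ measurements and $\tau=\sqrt{(m-n)/n}$. It remains to note
that
\[
\frac{1+\tau}{\sqrt n}=\frac{\sqrt n+\sqrt{m-n}}{n}\le\frac{\sqrt{2m}}{n}
\le\frac{3}{p\sqrt m}.\qedhere
\]
\end{proof}

\end{document}
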